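# Minimax Semi-supervised Learning of Correctly Specified Linear Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the optimal individualized treatment regime is linear, it is determined by the conditional law of the outcome, and records without outcomes are ancillary. We show that such records can nevertheless improve the minimax rate by a power of the sample size, and we determine that power. Suppose that $n$ of $M$ subjects have outcomes, that the $p$ covariates have an unknown density bounded above and below, and that the treatment contrast has Hölder smoothness $s\ge1$. With a known propensity score, the minimax rate for the decision boundary is
$$n^{-s/(2s+1)}+n^{-1/3}M^{-(s-1)/(3p)}.$$
If the propensity score is unknown and satisfies only overlap, and both outcome regressions are $s$-smooth, the second term becomes $n^{-1/(p+3)}M^{-(sp+s-1)/\{p(p+3)\}}$. The minimax regret is the square of the rate. Our upper and lower bounds agree to within a factor $n^{o(1)}$. For $s>1$, the one-dimensional rate $n^{-s/(2s+1)}$ is attainable in either setting if and only if $M\gtrsim n^{p/(2s+1)}$. The case without unlabeled data gives the minimax exponent in Manski's binary response model with a smooth response probability and a rough design.

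*Keywords:* Ancillarity; Binary response; Moment matching; Optimal treatment regime; Rough design

## 1 Introduction

An individualized treatment regime recommends a treatment from a patient's characteristics. Linear regimes are widely used because they are easy to interpret and to implement. They can be estimated by maximizing an estimated value (Zhang et al., 2012; Kitagawa and Tetenov, 2018), or by concordance-assisted learning, which first fits an index and then a threshold (Fan et al., 2017).

In medical records, covariates and treatments are often available for many more patients than outcomes are. Peng, Zhou and Lu (2026) use these outcome-unlabeled records in concordance-assisted learning, with known and with unknown propensity score. Their analysis concerns the asymptotic variance of the index. The threshold is still fitted from the labeled sample by value search, whose usual rate is $n^{-1/3}$ (Kim and Pollard, 1990). This leaves a basic question: if the optimal regime is linear, can unlabeled records improve the *rate* at which it is learned, and by how much?

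Semi-supervised theory suggests that they cannot. The likelihood factors into the law of covariates and treatment and the conditional law of the outcome, and the optimal regime depends only on the second factor. In regular problems, efficiency gains from unlabeled data come from misspecification (Chakrabortty and Cai, 2018). Improvements in rate typically rest on assumptions linking the two factors, such as cluster structure; see Lafferty and Wasserman (2007), Singh et al. (2008) and Göpfert et al. (2019). Huang et al. (2026) obtain faster regret rates, but their additional records contain a surrogate outcome. On the other side, Robins and Ritov (1997) showed that ancillary information can be indispensable for uniformly valid estimation.

The supervised problem has a gap of its own. In the binary response model of Manski (1975), Horowitz (1992, 1993) obtained the optimal rate $n^{-s/(2s+1)}$ when both the response probability and the covariate density are smooth along the index. Chen and Gao (2025) established this rate as a lower bound for integrals over hypersurfaces, and attained it under further conditions. To our knowledge, the minimax exponent has not been determined when the response is smooth and the density is not.

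This paper answers both questions. We find the minimax exponent for every dimension, every smoothness $s\ge 1$ and every number of unlabeled records, with known and with unknown propensity score. Nothing links the covariate distribution to the outcome. When $p>2s+1$ and $s>1$, unlabeled records give a polynomial improvement. Once there are enough of them, an observational study with an arbitrary propensity score attains the same rate as a randomized trial.

Several ingredients have precedents. Close pairs of observations were used for variance estimation by Shen et al. (2020), and Dobriban et al. (2026) correct close pairs on a second, coarser scale. Lower bounds that perturb the design and the regression together appear in Robins et al. (2009) and Kennedy et al. (2024). Aronow and Lopatto (2026) use rough designs to match moments in the variance problem. Obtaining moment-matching priors by duality follows Lepski et al. (1999) and Polyanskiy and Wu (2019). Our main technical contribution is an interpolation inequality that identifies the configurations of observations that are informative about the boundary (Lemma S1 and Proposition S2).

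Section 2 describes the data and the target. Sections 3 and 4 construct the estimators, and Section 5 states their properties and the lower bounds. Section 6 tabulates the rates, Section 7 treats binary response, and Section 8 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Data representation

Let $X=(T,Z)\in[-1,1]^p$, where $T$ is scalar and $p\ge2$. Let $A\in\{0,1\}$ be the treatment and $Y$ the outcome, with larger values preferred. The potential outcomes $Y^*(0),Y^*(1)$ satisfy consistency and no unmeasured confounding. Write
$$\pi(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E(Y\mid X=x,A=a),\qquad D=\mu_1-\mu_0 .$$
The labeled sample consists of $n$ independent copies of $(Y,X,A)$. The unlabeled sample is independent of it and consists of $N\ge0$ independent copies of $(X,A)$. Put $M=n+N$.

### 2.2 Linear optimal regimes

The optimal regime is $d^{\rm opt}=I(D\ge0)$, and the regret of a regime $d$ is
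$$\operatorname{Reg}(d)=E\{Y^*(d^{\rm opt})\}-E\{Y^*(d)\}=E\big[|D(X)|\,I\{d(X)\ne d^{\rm opt}(X)\}\big].$$
We normalize linear regimes by giving $T$ coefficient one:
$$d_\theta(t,z)=I\{t\ge\ell_\theta(z)\},\qquad \ell_\theta(z)=\theta_0+\sum_{j=1}^{p-1}\theta_jz_j,\qquad \Theta=\{\theta:\|\theta\|_1\le1/2\}.$$
Correct specification means that $d^{\rm opt}=d_{\theta^*}$ for some $\theta^*\in\Theta$. The monotonic index model of Fan et al. (2017) makes every level set of $D$ a hyperplane. We require this only of the zero level set.

Set $\gamma=1$ if $\pi$ is known and $\gamma=p+1$ if it is unknown. For smoothness $s\geq1$, define
$$h_*=\max\{M^{-1/p},\,n^{-1/(2s+1)}\},\qquad \delta_*=(nh_*^{2s+1})^{-1/(2+\gamma)},\qquad \epsilon=h_*^s\delta_*. \tag{1}$$
Note that $\delta_*\le1$. Let $h$ and $\delta$ be the largest powers of $1/2$ not exceeding $h_*/2$ and $\delta_*/2$.

## 3 Semi-supervised learning with known propensity score

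The pseudo-outcome $W=Y\{A-\pi(X)\}/[\pi(X)\{1-\pi(X)\}]$ is observed for labeled subjects and satisfies $E(W\mid X)=D(X)$. To assess a candidate boundary, we take subjects close to it and use their neighbors to extrapolate $D$ onto it. The extrapolation weights are computed from all subjects, whether labeled or not.

**Sample splitting.** If $N<n$, discard the unlabeled sample and set $N=0$; this changes $\epsilon$ by a bounded factor. Retain Poisson$(n/2)$ labeled and Poisson$(N/2)$ unlabeled subjects. If either draw exceeds the number available, return $\hat\theta=0$. Assign the retained subjects independently and uniformly to $2G-1$ folds, where $G=\lceil(p+3)/2\rceil$, and within each fold to $B=\lceil Mh^p\rceil$ blocks. Let $R_i$ indicate that subject $i$ is labeled, and put $\varrho=n/M$.

**Cells and stencils.** Fix $\theta$ and use the coordinates $(t-\ell_\theta(z),z)$. For $v\in\{-1,1\}^{p-1}$, partition the corner cube $\mathcal Z_v=\{z:1/2\le v_jz_j\le1\text{ for all }j\}$ into cubes of side $h$. A *cell* is the product of $[0,h]$ with one of these cubes.

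Fix $J$ points in $(1/2,1)\times(0,1)^{p-1}$ at which interpolation by polynomials of total degree at most $\lceil s\rceil-1$ is uniquely solvable. By continuity, there are small disjoint boxes around these points, inside the same region, such that any choice of one point per box has Lagrange polynomials with uniformly bounded coefficients. Rescale these *stencil boxes* to each cell.

**Scores.** For a given block, call a cell *successful* if each stencil box contains a subject and some subject, the *anchor*, has first coordinate in $[0,\delta h]$. Select an anchor $x_0$ and stencil points $x_1,\dots,x_J$, making all choices at random without regard to labels. Let $l_1,\dots,l_J$ be the Lagrange polynomials, and let $x^\circ$ be $x_0$ with its first coordinate set to zero. Define
$$\xi=\varrho^{-1}\Big[R_0W_0+\sum_{j=1}^J\{l_j(x^\circ)-l_j(x_0)\}R_jW_j\Big], \tag{2}$$
and put $\xi=0$ for an unsuccessful cell. Within each fold, compute
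$$\hat S_v(\theta)=\frac{(2h)^{p-1}}{B\delta^\gamma}\sum_{\text{blocks}}\ \sum_{\text{cells over }\mathcal Z_v}\xi .$$
Let $\tilde S_v(\theta)$ be the median over the folds. The estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta\cap\epsilon\mathbb Z^p}\ \max_v|\tilde S_v(\theta)|. \tag{3}$$

## 4 Semi-supervised learning with unknown propensity score

When $\pi$ is unknown, we extrapolate the two outcome regressions separately to a common point. Divide the part of each cell with first coordinate in $[0,\delta h]$ into cubes of side $\delta h$. The cell is now successful if one of these small cubes contains both a treated and a control subject, and every stencil box also contains both.

Select such a small cube, and let $x^\circ$ be the center of its face on the candidate boundary. For each arm $a$, compute (2) from an anchor in that cube and stencil points, all belonging to arm $a$, with $Y$ in place of $W$. Call the result $\xi_a$, and put $\xi=\xi_1-\xi_0$. The scores and the estimator (3) are then formed as before, with $\gamma=p+1$.

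This procedure uses the treatment assignments in the unlabeled records. It does not estimate the propensity score or the covariate density.

## 5 Properties of the proposed estimator

Let $\mathcal H^s(L)$ consist of the functions on $[-1,1]^p$ whose derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. We use the following conditions.

**Condition 1.** $|Y|\le1$, $X$ has a density $f$ with $1/L\le f\le L$, and $1/L\le\pi\le1-1/L$.

**Condition 2.** For some $\theta^*\in\Theta$ and all $(t,z)$,
$$D(t,z)\operatorname{sign}\{t-\ell_{\theta^*}(z)\}\ge|t-\ell_{\theta^*}(z)|/L .$$

**Condition 3.** The function $\pi$ is fixed and known, and $D\in\mathcal H^s(L)$.

**Condition 3′.** The function $\pi$ is unknown, and $\mu_0,\mu_1\in\mathcal H^s(L)$.

Condition 1 imposes no smoothness on $f$ or $\pi$. Condition 2 states that the optimal regime is linear and that the contrast crosses zero transversally. Condition 3 leaves the baseline $\mu_0$ unrestricted. Since $s\ge1$, the contrast is Lipschitz and vanishes on the optimal boundary, so
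$$\operatorname{Reg}(d_\theta)\asymp\|\theta-\theta^*\|_1^2. \tag{4}$$

Write $\mathfrak R_{n,N}=\inf_{\hat d}\sup_PE\operatorname{Reg}(\hat d)$. The infimum is over all estimated regimes, linear or not, and the supremum is over the laws satisfying the stated conditions. Throughout, $p\ge2$ and $s\ge1$ are fixed, and $L$ is a fixed constant that is sufficiently large in terms of $p$ and $s$. Constants do not depend on $n$, $N$ or $P$.

**Theorem 5.1.** *Under Conditions 1, 2 and 3, the quantity in (1) satisfies*
$$\epsilon\asymp n^{-s/(2s+1)}+n^{-1/3}M^{-(s-1)/(3p)},$$
*and the following statements hold.*

*(a) The estimator of Section 3 satisfies $E\|\hat\theta-\theta^*\|_1^2\le C\epsilon^2$ and $E\operatorname{Reg}(d_{\hat\theta})\le C\epsilon^2$.*

*(b) For every $\eta>0$, all sufficiently large $n$ and all $N\geq 0$,*
$$\mathfrak R_{n,N}\ge c\,n^{-2s/(2s+1)}\qquad\text{and}\qquad\mathfrak R_{n,N}\ge c_\eta\,n^{-\eta}\epsilon^2 .$$

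*(c) Let $s>1$. Along any sequence with $n\to\infty$, we have $\mathfrak R_{n,N}=O(n^{-2s/(2s+1)})$ if and only if $n^{p/(2s+1)}=O(M)$.*

**Theorem 5.2.** *Under Conditions 1, 2 and 3′, the quantity in (1) satisfies*
$$\epsilon\asymp n^{-s/(2s+1)}+n^{-1/(p+3)}M^{-(sp+s-1)/\{p(p+3)\}}.$$
*With this $\epsilon$ and the estimator of Section 4, statements (a) and (b) hold, and statement (c) holds for every $s\ge1$.*

The two rates have a common explanation. Extrapolation over a distance $\delta h$ from a stencil of width $h$ has bias of order $\delta h^s$. A cell is successful with probability of order $\delta^\gamma$, which gives variance of order $1/(nh\delta^\gamma)$. The stencils can be filled as long as $Mh^p\gtrsim1$, and unlabeled subjects count toward this requirement.

In a trial, the informative event is that one subject is close to the boundary, which has codimension one. In an observational study, a treated subject and a control subject must be close to each other and to the boundary, which has codimension $p+1$. The lower bounds show that no other use of the data improves the exponent.

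## 6 Numerical comparison of the rates

Table 1 evaluates the theorems at $s=2$. Its entries are computed from the formulas, not simulated.

**Table 1.** Minimax exponent $\kappa$ in $\epsilon\asymp n^{-\kappa}$, with known / unknown propensity score. The regret exponent is $2\kappa$.

| | $M=n$ | $M=n^2$ | $M=n^4$ |
|---|---|---|---|
| $p=5$ | 0.400 / 0.400 | 0.400 / 0.400 | 0.400 / 0.400 |
| $p=10$ | 0.367 / 0.238 | 0.400 / 0.400 | 0.400 / 0.400 |
| $p=20$ | 0.350 / 0.133 | 0.367 / 0.222 | 0.400 / 0.400 |

The gain is largest in observational studies. With ten covariates and $n^2$ records in total, the regret improves from about $n^{-0.48}$ to $n^{-0.8}$. When $p\le2s+1$, unlabeled records do not improve the rate.

## 7 Application to the binary response model

Let $W\in\{-1,1\}$ be a response and put $D(x)=E(W\mid X=x)$. In Manski's model, $D$ has the sign of a linear index. The regret is then the excess misclassification risk. The proof of Theorem 5.1(a) uses only the pairs $(X,W)$, and its lower bounds are proved for exactly this experiment. This gives the following result.

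**Corollary 7.1.** *Suppose that $1/L\le f\le L$, that $D\in\mathcal H^s(L)$, and that Condition 2 holds. From $n$ labeled observations alone, the minimax root mean squared error for $\theta^*$ is*
$$\begin{cases}\asymp n^{-s/(2s+1)},&p\le2s+1,\\ n^{-(p+s-1)/(3p)+o(1)},&p>2s+1.\end{cases}$$
*The minimax excess risk is the square of this rate. With at least $n^{p/(2s+1)}$ unlabeled observations, the first rate is attained in every dimension.*

For $s>1$, smoothness of the response alone therefore always improves on the cube-root rate. It yields Horowitz's rate exactly when $p\le2s+1$, and the exponent tends to $1/3$ as the dimension grows.

## 8 Discussion

Unlabeled records can improve the minimax rate for a correctly specified regime even though they carry no likelihood information about it. Without them, fine variation in the covariate density can combine with fine variation in the contrast to imitate a shift of the boundary. Unlabeled records reveal the variation in the density.

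Some questions remain. Below the threshold $M\asymp n^{p/(2s+1)}$, we determine the exponent but leave a subpolynomial factor unresolved. We do not treat classes with a uniform positive Hölder exponent for $f$ or $\pi$, although the lower bounds do hold when each individual density is infinitely differentiable (Remark S3). The estimators require knowledge of $s$ and are designed to establish rates, with constants that grow quickly in $p$. Adaptive procedures and confidence sets are left for future work.

## Supplementary Material

The letters $c$ and $C$ denote positive constants that may change from line to line. The expression $h^s(nh^{2s+1})^{-1/(2+\gamma)}$ is nondecreasing in $h$, because $\gamma s\ge1$, and it equals $n^{-s/(2s+1)}$ at $h=n^{-1/(2s+1)}$. This gives the two displayed formulas for $\epsilon$.

### S1 Proof of the upper bounds

The Poisson draws exceed the available samples with probability at most $2e^{-cn}\le C\epsilon^2$. We may therefore analyze the untruncated Poisson experiment. In it, different folds, blocks and disjoint regions are independent. The $R_i$ are independent Bernoulli$(\varrho)$ marks, and each block has intensity of order $h^{-p}$ in each arm.

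By the *design* we mean the covariates and the random selections, together with the treatments in the setting of Section 4.

**Step 1: one cell.** The change of coordinates preserves Lebesgue measure and changes Hölder norms by a bounded factor. Let $m$ be $D$ or $\mu_a$, as appropriate. Let $P$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at a corner of the cell, and let $\mathcal Im$ be its interpolant at the stencil points.

On the cell, $|m-P|\le Ch^s$, and $m-P$ has Lipschitz constant at most $Ch^{s-1}$. The $l_j$ have Lipschitz constants at most $C/h$, and $\mathcal Im-P=\mathcal I(m-P)$. Hence $m-\mathcal Im$ has Lipschitz constant at most $Ch^{s-1}$. Since $|x_0-x^\circ|\le C\delta h$,
$$|m(x_0)-\mathcal Im(x_0)+\mathcal Im(x^\circ)-m(x^\circ)|\le C\delta h^s\le C\epsilon .$$
The statistic $\xi$ has a bounded number of terms with bounded weights. Thus, on a successful cell,
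$$|E(\xi\mid\text{design})-D(x^\circ)|\le C\epsilon,\qquad E(\xi^2\mid\text{design})\le C/\varrho. \tag{S1}$$

**Step 2: probability of success.** The stencil boxes are filled with probability at least $c$, independently of the anchor region. In Section 3, the anchor region is occupied with probability of order $\delta$. In Section 4, each of the $\delta^{-(p-1)}$ small cubes contains both arms with probability of order $\delta^{2p}$, independently of the others. In both cases, the probability of success is of order $\delta^\gamma$.

**Step 3: the scores.** By independence, (S1) and (1),
$$\operatorname{Var}\hat S_v(\theta)\le\frac{Ch^{p-1}}{\varrho B\delta^\gamma}\le\frac{C}{nh\delta^\gamma}\le C\epsilon^2 .$$
Put $w=\theta-\theta^*$ and $\rho=\|w\|_1$. On the candidate boundary, $|D|\le C\rho$, so
$$|E\hat S_v(\theta)|\le C(\rho+\epsilon)\quad\text{for all }v. \tag{S2}$$
Choose $v$ so that $w_0,v_1w_1,\dots,v_{p-1}w_{p-1}$ are all nonnegative or all nonpositive. On $\mathcal Z_v$, the function $\ell_\theta-\ell_{\theta^*}$ then has constant sign and absolute value at least $\rho/2$. Condition 2, (S1) and Step 2 give
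$$|E\hat S_v(\theta)|\ge c\rho-C\epsilon\quad\text{for this }v. \tag{S3}$$

**Step 4: selection.** The median can deviate from the common mean by more than $y$ only if at least $G$ folds do. By Chebyshev's inequality,
$$P\{|\tilde S_v(\theta)-E\hat S_v(\theta)|>y\}\le C(\epsilon/y)^{2G}.$$
Let $\theta^\circ$ be a grid point within distance $p\epsilon$ of $\theta^*$. Take $c_1$ small, then $C_1$ large, and let $y\ge C_1\epsilon$.

By (S2), the criterion in (3) at $\theta^\circ$ is at least $c_1y$ with probability at most $C(\epsilon/y)^{2G}$. By (S3), the criterion at a grid point at distance $\rho\ge y$ is at most $c_1y$ with probability at most $C(\epsilon/\rho)^{2G}$. At most $C(\rho/\epsilon)^p$ grid points lie at a distance between $\rho$ and $2\rho$. Summing over dyadic shells gives
$$P(\|\hat\theta-\theta^*\|_1\ge y)\le C(\epsilon/y)^{2G-p}\le C(\epsilon/y)^3 .$$
Integrating and using (4) proves part (a) of both theorems, and hence the "if" statement in part (c). ∎

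### S2 Proof of the lower bounds

We use two experiments with binary responses.

- For Theorem 5.1, let $Y^*(0)=0$ and $Y^*(1)=W\in\{-1,1\}$, and reveal $W$ for every labeled subject. The actual data can be simulated from this experiment because $\pi$ is known. Put $\mathcal A=\{1\}$.
- For Theorem 5.2, let $Y\in\{-1,1\}$ and put $\mathcal A=\{0,1\}$.

In both cases, a subject has a location $u=(t,z,a)\in\mathcal B=[-1,1]^p\times\mathcal A$. A labeled subject also has a binary response with mean $\mu(u)=\mu_a(t,z)$. We give $\mathcal B$ the product of Lebesgue and counting measure.

Fix an integer $r\ge1$ and a number $\gamma'\in(0,\gamma)$. Constants in Sections S2.1–S2.3 may depend on both. Define a finite-dimensional space $\mathcal Q$, with the supremum norm on $\mathcal B$, as follows.

- For Theorem 5.1, $\mathcal Q$ consists of the polynomials in $t$ of degree at most $r$, and $\Delta\psi=\psi$.
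- For Theorem 5.2, $\mathcal Q$ consists of the functions $\psi(t,z,a)=\psi_a(t)+P(z)$, where $\psi_0,\psi_1,P$ are polynomials of degree at most $r$, and $\Delta\psi=\psi_1-\psi_0$.

Put $\mathcal Q_0=\{\psi\in\mathcal Q:\Delta\psi(0)=0\}$ and $e(t,z,a)=a$, so that $\Delta e=1$. Perturbations in $\mathcal Q_0$ leave the boundary in place, whereas $e$ moves it.

#### S2.1 Interpolation

For a function $b$ on $\mathcal B^k$, let $\|b\|_\otimes$ be the infimum of the total mass of $\nu$ over all representations
$$b(u_1,\dots,u_k)=\int\prod_{i=1}^kb_{i,\omega}(u_i)\,\nu(d\omega).$$
Here $\nu$ is a finite measure, and the $b_{i,\omega}$ are jointly measurable complex functions bounded by one. This norm is subadditive and submultiplicative.

The next lemma says that, at most configurations of $k$ points, a shift of the boundary can be imitated by an element of $\mathcal Q_0$.

**Lemma S1.** *Let $1\le k\le r$ and $K\ge2$. There are a set $\mathcal E\subset\mathcal B^k$ of measure at most $CK^{-\gamma'}$ and a family $\varphi_{\mathbf u}\in\mathcal Q_0$, indexed by $\mathbf u\in\mathcal B^k$, such that*
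$$|\varphi_{\mathbf u}(u_i)-e(u_i)|\le I_{\mathcal E}(\mathbf u)\qquad(i=1,\dots,k).$$
*Each coordinate of $\varphi_{\mathbf u}$ in a fixed basis of $\mathcal Q_0$, regarded as a function of $\mathbf u$, has $\|\cdot\|_\otimes$-norm at most $CK$.*

*Proof.* The indicator of an arm pattern $(a_1,\dots,a_k)$ is a product function, so we may fix the pattern. Let $\Lambda\ge1$ be an integer and put $l(t)=\lfloor\log_2(1/|t|)\rfloor$. For $b\in\mathcal A$, define
$$\rho_b=I\Big\{\sum_{i:a_i=b}l(t_i)\le\Lambda\Big\},\qquad G_b(t)=\prod_{i:a_i=b}(1-t/t_i).$$
At most $(\Lambda+1)^k$ patterns of the levels $l(t_i)$ in arm $b$ give $\rho_b=1$. The indicator of each such pattern is a product function, and on it every product of distinct $1/t_i$ from that arm is bounded by $2^{\Lambda+k}$. Hence $\|\rho_b\|_\otimes\le C\Lambda^k$, and each coefficient of $\rho_bG_b$ has norm at most $C\Lambda^k2^\Lambda$.

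For uniformly distributed $t_i$, the $l(t_i)$ are independent geometric variables. The set $\{\rho_b=0\}$ therefore has measure at most $C\Lambda^k2^{-\Lambda}$.

The function
$$\varphi^{(1)}(t,z,a)=a\{1-G_1(t)\}$$
lies in $\mathcal Q_0$ and agrees with $e$ at all $k$ points. For Theorem 5.1, take $\varphi_{\mathbf u}=\rho_1\varphi^{(1)}$ and $\mathcal E=\{\rho_1=0\}$.

For Theorem 5.2 there are two further constructions. First,
$$\varphi^{(0)}(t,z,a)=a+(1-a)G_0(t)$$
also lies in $\mathcal Q_0$ and agrees with $e$ at all $k$ points.

Second, we can interpolate in $z$. Choose a smooth $\zeta\ge0$ on $\mathbb R^{p-1}$, compactly supported away from zero, with $\sum_{l\ge0}\zeta(2^ly)=1$ for $0<|y|\le2\sqrt p$. Put
$$L_i(z)=\sum_{(l_j)}\ \prod_{j\ne i}\zeta\{2^{l_j}(z_i-z_j)\}\frac{(z-z_j)'(z_i-z_j)}{|z_i-z_j|^2},\qquad \varphi^{(2)}=\sum_{i:a_i=1}L_i .$$
The sum defining $L_i$ runs over nonnegative integers $(l_j)_{j\ne i}$ with total at most $\Lambda$. A factor with $z_i=z_j$ is taken to be zero.

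Then $\varphi^{(2)}\in\mathcal Q_0$, $L_i(z_j)=0$ for $j\ne i$, and $0\le L_i(z_i)\le1$. If $L_i(z_i)\ne1$, there are integers $l_j$ with total greater than $\Lambda$ such that $|z_i-z_j|\le C2^{-l_j}$ for all $j\ne i$. Consequently, the set
$$\mathcal E_2=\{L_i(z_i)\ne1\text{ for some }i\}$$
has measure at most $C\Lambda^k2^{-(p-1)\Lambda}$.

To bound the coefficients, write $y\zeta(2^ly)/|y|^2=2^l\Phi(2^ly)$, where $\Phi$ is smooth and compactly supported. Fourier inversion expresses each component of $\Phi\{2^l(z_i-z_j)\}$ as an integral of products of unimodular functions of $z_i$ and $z_j$, with total mass at most $C$. By submultiplicativity, the coefficients of $\varphi^{(2)}$ have norm at most $C\Lambda^k2^\Lambda$.

Now take
$$\varphi_{\mathbf u}=\rho_1\varphi^{(1)}+(1-\rho_1)\rho_0\varphi^{(0)}+(1-\rho_1)(1-\rho_0)\varphi^{(2)},\qquad \mathcal E=\{\rho_1=\rho_0=0\}\cap\mathcal E_2 .$$
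The three events defining $\mathcal E$ depend on disjoint sets of coordinates: the treated $t_i$, the control $t_i$, and the $z_i$. Their probabilities under the uniform law therefore multiply.

In both settings, the coefficient norms are at most $C\Lambda^{3k}2^\Lambda$, and $\mathcal E$ has measure at most $C\Lambda^{3k}2^{-\gamma\Lambda}$. Taking $\Lambda=\lceil\alpha\log_2K\rceil$ with a fixed $\alpha\in(\gamma'/\gamma,1)$ completes the proof. ∎

#### S2.2 Priors with nearly equal moments

Let $\mathcal G$ be the set of measurable functions $g:\mathcal B\to[1/2,3/2]$. For $1\le j\le k\le r$, define
$$m_{k,j}(g,\psi)(\mathbf u)=\prod_{i=1}^kg(u_i)\prod_{i=1}^j\psi(u_i).$$
Collect these functions into a vector $m(g,\psi)$ in the Hilbert space $\bigoplus_{k,j}L_2(\mathcal B^k)$.

**Proposition S2.** *There are constants $C$ and $\delta_0\in(0,1/2)$ with the following property. For any $0<\delta\le\delta_0$ and $|\tau_\pm|\le\delta$, there is a finitely supported random triple $(g,\psi_+,\psi_-)\in\mathcal G\times\mathcal Q^2$ such that*
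$$\|\psi_\pm\|\le2,\qquad \Delta\psi_\pm(\tau_\pm)=\mp\delta,\qquad \big\|E\{m(g,\psi_+)-m(g,\psi_-)\}\big\|\le C\delta^{1+\gamma'/2}.$$

*Proof.* Let $\mathcal K$ be the unit ball of $\mathcal Q_0$. For $\psi\in\mathcal K$, put $c_\pm(\psi)=\mp\delta-\Delta\psi(\tau_\pm)$. Then $|c_\pm(\psi)|\le C_1\delta$, and $\psi+c_\pm(\psi)e$ satisfies the required constraint. We take $\delta_0\le1/C_1$.

Fix a unit vector $\omega$ in the Hilbert space, and define
$$\mathcal T(g,\psi)=\langle\omega,m(g,\psi)\rangle,\qquad \Omega=\sup\{\mathcal T(g,\psi+ce)-\mathcal T(g,\psi'+ce)\}.$$
The supremum is over $g\in\mathcal G$, $\psi,\psi'\in\mathcal K$ and $|c|\le C_1\delta$. Let $\partial_\varphi$ denote differentiation in the second argument of $\mathcal T$, in the direction $\varphi$. We first prove that, over the same range of $g,\psi,c$ and for all $K\ge2$,
$$|\partial_e\mathcal T(g,\psi+ce)|\le C_2\big(K\Omega+K^{-\gamma'/2}\big). \tag{S4}$$

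Fix $\psi^\circ=\psi+ce$. Differentiating and averaging over permutations of the coordinates gives
$$\partial_\varphi\mathcal T(g,\psi^\circ)=\sum_{k=1}^r\int H_k^\varphi(\mathbf u)\prod_{i=1}^kg(u_i)\,d\mathbf u,\qquad H_k^\varphi(\mathbf u)=\sum_{i=1}^kw_{k,i}(\mathbf u)\varphi(u_i).$$
Here the $w_{k,i}$ do not depend on $g$ or $\varphi$, they satisfy $\|w_{k,i}\|_2\le C$, and each $H_k^\varphi$ is symmetric.

For fixed $g$ and $c$, the map $\psi\mapsto\mathcal T(g,\psi+ce)$ is a polynomial of degree at most $r$ on $\mathcal Q_0$, with oscillation at most $\Omega$ on $\mathcal K$. By equivalence of norms on polynomials modulo constants,
$$|\partial_\varphi\mathcal T(g,\psi^\circ)|\le C\Omega\qquad(\varphi\in\mathcal K,\ g\in\mathcal G).$$

Next regard this derivative as a polynomial in $g$. For any real function $b$ with $|b|\le1$, the function $1+\lambda(b-1)$ belongs to $\mathcal G$ when $|\lambda|\le1/4$. Extrapolating to $\lambda=1$ gives the bound $C\Omega$ at $g=b$. Considering $g=\lambda b$ for $|\lambda|\le1$ then bounds each homogeneous component by $C\Omega$. Polarization bounds the associated symmetric multilinear forms, first for real arguments and then for complex ones. Therefore
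$$\Big|\int H_k^\varphi(\mathbf u)\,b(\mathbf u)\,d\mathbf u\Big|\le C\Omega\|b\|_\otimes\qquad(\varphi\in\mathcal K). \tag{S5}$$

Write the interpolant of Lemma S1 as $\varphi_{\mathbf u}=\sum_\alpha b_\alpha(\mathbf u)\varphi_\alpha$, where the $\varphi_\alpha\in\mathcal K$ form a basis of $\mathcal Q_0$. Then
$$H_k^e=\sum_\alpha b_\alpha H_k^{\varphi_\alpha}+\sum_iw_{k,i}\{e(u_i)-\varphi_{\mathbf u}(u_i)\}.$$
Multiply by $\prod_i g(u_i)$ and integrate. By (S5), the first sum contributes at most $CK\Omega$. By the Cauchy–Schwarz inequality, the second contributes at most $CK^{-\gamma'/2}$. This proves (S4).

Now choose $g,c,\psi,\psi'$ with $\mathcal T(g,\psi+ce)-\mathcal T(g,\psi'+ce)\le-\Omega/2$. Put
$$\psi_+=\psi+c_+(\psi)e,\qquad\psi_-=\psi'+c_-(\psi')e .$$
The mean value theorem and (S4) give
$$\mathcal T(g,\psi_+)-\mathcal T(g,\psi_-)\le-\Omega/2+4C_1C_2\delta\big(K\Omega+K^{-\gamma'/2}\big).$$
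Take $K=1/(8C_1C_2\delta)$, which is at least $2$ if $\delta_0$ is small. The terms in $\Omega$ cancel, and the right side is at most $C\delta^{1+\gamma'/2}$.

Thus, for every unit vector $\omega$, some admissible difference $m(g,\psi_+)-m(g,\psi_-)$ has inner product at most $C\delta^{1+\gamma'/2}$ with $\omega$. By the separating hyperplane theorem, the convex hull of these differences lies within that distance of zero. A finite convex combination with at most twice that norm defines the required random triple. ∎

#### S2.3 From local priors to a bound on regret

In this subsection, $h$ and $\delta$ are free parameters. We require that $1/h$ be an integer, that $\lambda=Mh^p\le1$, and that $\delta\le\delta_0$.

**The two families of laws.** For each $z_Q\in h\mathbb Z^{p-1}\cap[-1,1]^{p-1}$, form the cell
$$Q=[-h,h)\times(z_Q+[-h,h)^{p-1}),$$
with local coordinates $u_Q=(t/h,(z-z_Q)/h,a)$. Color the cells by the parities of the coordinates of $z_Q/h$. There are $2^{p-1}$ colors, and cells of the same color are disjoint.

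Choose a smooth partition of unity $\phi_Q(z)=\phi\{(z-z_Q)/h\}$, with $\phi\ge0$ supported in $(-1,1)^{p-1}$. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$.

Set $U=c_0h^s$ and $\tau_\pm=\pm4U\delta/h$, where $c_0\le1/4$ is a small constant. Draw an independent triple from Proposition S2 for each cell. Define
$$F(u)=\prod_{Q\ni(t,z)}g_Q(u_Q),\qquad \mu^\pm(u)=\frac{at}{4}+U\chi(t/h)\sum_Q\phi_Q(z)\psi_{Q,\pm}(u_Q).$$
The location $u$ has density $F/\int F$.

At most $2^{p-1}$ cells contain any point. Hence $F$ is bounded above and below by constants depending only on $p$. For small $c_0$, the perturbation of $at/4$ has Hölder norm at most one, $|\mu^\pm|\le1/2$, and the contrast satisfies $\partial_tD^\pm\ge1/8$. Moreover, for every $z$,
$$D^\pm(\pm4U\delta,z)=\pm U\delta+U\sum_Q\phi_Q(z)\Delta\psi_{Q,\pm}(\tau_\pm)=0 .$$
Every law in either family therefore satisfies the conditions of the relevant theorem, with an $L$ depending only on $p$ and $s$. Its optimal boundary is $t=\pm4U\delta$.

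**Poissonization.** Observe labeled and unlabeled Poisson processes with location intensities $\kappa nF$ and $\kappa MF$, where the constant $\kappa$ ensures $\kappa\int F\ge2$. With probability at least $1-2e^{-cn}$, these processes contain enough points to supply the original samples. Let $P_\pm$ be their laws, mixed over the triples. We claim that
$$\operatorname{TV}(P_+,P_-)^2\le Cnh^{2s+1}\big(\delta^{2+\gamma'}+\lambda^r\big). \tag{S6}$$

Pass from $P_-$ to $P_+$ by changing $\psi_{Q,-}$ to $\psi_{Q,+}$ one color at a time. The intermediate laws need not have linear boundaries. It suffices to bound each change conditionally on the triples of all other colors. Under this conditioning, the two laws are products over the cells of the current color and the remaining region, and they agree on the remaining region.

Consider one such cell, in local coordinates. Its pooled intensity is $g(u)\nu(du)$, where $\nu$ is fixed and has density at most $C\lambda$. This density is zero on any part of the cell outside the covariate cube. The response mean is $\mu^\circ+U\phi^\circ\psi_\pm$, where $\mu^\circ$ and $\phi^\circ$ are fixed, $|\mu^\circ|\le1/2$ and $0\le\phi^\circ\le1$.

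Let $P^\circ$ be the law obtained with $g=1$ and $\psi=0$. Suppose that the cell contains $k$ points, and that those indexed by $I$ are labeled, with responses $y_i$. The mixture likelihood ratios relative to $P^\circ$ are
$$\bar L_\pm=E\Big[e^{\int(1-g)d\nu}\prod_{i=1}^kg(u_i)\prod_{i\in I}\{1+Uq_i\psi_\pm(u_i)\}\Big],\qquad q_i=\frac{y_i\phi^\circ(u_i)}{1+y_i\mu^\circ(u_i)} .$$
Since $|q_i|\le2$ and $c_0$ is small, $\bar L_\pm\ge c\,4^{-k}$. The two mixtures use the same $g$, so the terms containing no factor $\psi_\pm$ cancel. Hence
$$|\bar L_+-\bar L_-|\le C^kU\sum_{\emptyset\ne S\subseteq I}|\Gamma_S(\mathbf u)|,$$
where
$$\Gamma_S(\mathbf u)=E\Big[e^{-\int g\,d\nu}\prod_{i=1}^kg(u_i)\Big\{\prod_{i\in S}\psi_+(u_i)-\prod_{i\in S}\psi_-(u_i)\Big\}\Big].$$

For every $k$, we have $|\Gamma_S|\le C^k$. For $k\le r$, expand the exponential to order $r-k$. Up to a permutation of coordinates and a factor $\pm1/j!$, its $j$th term is
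$$E\{m_{k+j,|S|}(g,\psi_+)-m_{k+j,|S|}(g,\psi_-)\},$$
integrated against $\nu$ in the $j$ additional coordinates. Proposition S2 and the Cauchy–Schwarz inequality therefore give
$$\|\Gamma_S\|_{L_2(\mathcal B^k)}\le C\big(\delta^{1+\gamma'/2}+\lambda^{r-k+1}\big).$$

Under $P^\circ$, configurations of $k$ points have density at most $(C\lambda)^k/k!$ on $\mathcal B^k$. Given the locations, the probability that at least one point is labeled is at most $kn/M$. The squared Hellinger distance in this cell is consequently at most
$$E^\circ\frac{(\bar L_+-\bar L_-)^2}{\bar L_-}\le\frac{CnU^2}{M}\Big[\sum_{k=1}^r\lambda^k\big(\delta^{2+\gamma'}+\lambda^{2(r-k+1)}\big)+\sum_{k>r}\frac{k(C\lambda)^k}{k!}\Big].$$
The right side is at most $Cnh^pU^2(\delta^{2+\gamma'}+\lambda^r)$.

Squared Hellinger distance is subadditive over products and bounds squared total variation (Tsybakov, 2009, Section 2.4). Summing over the $O(h^{-(p-1)})$ cells, and then applying the triangle inequality over the colors, proves (S6).

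**Reduction to testing.** On the strip $|t|\le2U\delta$, the two families recommend opposite treatments, and $|D^\pm|\ge U\delta/4$. Given any estimated regime, choose the family whose recommendation it follows on the larger part of the strip, in Lebesgue measure. A wrong choice entails regret at least $cU^2\delta^2$.

The two error probabilities of any test sum to at least $1-\operatorname{TV}(P_+,P_-)$. By (S6), there is therefore a constant $c_2\in(0,1)$ such that, for large $n$,
$$nh^{2s+1}\{\delta^{2+\gamma'}+(Mh^p)^r\}\le c_2\quad\Longrightarrow\quad\mathfrak R_{n,N}\ge c\,h^{2s}\delta^2. \tag{S7}$$

#### S2.4 Completion of the proofs

**First bound in (b).** Take $F\equiv1$, $b=n^{-1/(2s+1)}$ and
$$\mu^\pm(u)=a\{t/4\mp c_0b^s\chi(t/b)\}.$$
For small $c_0$, both laws belong to the model, with boundaries $t=\pm4c_0b^s$. The unlabeled samples have the same law. The Kullback–Leibler divergence between the labeled samples is at most $Cnc_0^2b^{2s+1}=Cc_0^2$. Pinsker's inequality and the same testing reduction give $\mathfrak R_{n,N}\ge cn^{-2s/(2s+1)}$.

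**Second bound in (b).** If $M\ge n^{p/(2s+1)}$, then $\epsilon=n^{-s/(2s+1)}$ and the first bound suffices. Otherwise, $h_*=M^{-1/p}$ and $1\le nh_*^{2s+1}\le n$.

Fix $\eta_1>0$ and an integer $r\ge2/\eta_1$. Let $h$ be the largest reciprocal of an integer not exceeding $M^{-(1+\eta_1)/p}$, and put
$$\delta=c_3(nh_*^{2s+1})^{-1/(2+\gamma')}$$
with $c_3$ small. Then $h\le h_*$ and $(Mh^p)^r\le n^{-2}$, so (S7) applies for large $n$. Since $M<n^{p/(2s+1)}$,
$$h^s\delta\ge c\,\epsilon\,n^{-s\eta_1/(2s+1)}\,n^{-\{1/(2+\gamma')-1/(2+\gamma)\}} .$$
Choosing $\eta_1$ small and $\gamma'$ close to $\gamma$ gives $\mathfrak R_{n,N}\ge c_\eta n^{-\eta}\epsilon^2$.

**"Only if" in (c).** Suppose that $M/n^{p/(2s+1)}\to0$ along a subsequence. In the cases covered by (c), $\gamma s>1$, so we can choose $\gamma'<\gamma$ with $\gamma's>1$.

Take $r=1$, and let $h$ be the largest reciprocal of an integer with $nMh^{2s+p+1}\le c_2/2$. Then
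$$x:=nh^{2s+1}\asymp(n^p/M^{2s+1})^{1/(2s+p+1)}\to\infty,\qquad Mh^p\le1/x .$$
With $\delta=c_3x^{-1/(2+\gamma')}$ and $c_3$ small, (S7) yields
$$n^{2s/(2s+1)}\,\mathfrak R_{n,N}\ge c\,x^{2\{s/(2s+1)-1/(2+\gamma')\}}\to\infty ,$$
because $\gamma's>1$. This completes the proofs of Theorems 5.1 and 5.2. By (4), the lower bounds for regret also give the lower bounds for estimation in Corollary 7.1. ∎

**Remark S3.** The prior in Proposition S2 involves finitely many functions $g$. Each can be approximated arbitrarily well in $L_2$ by a smooth member of $\mathcal G$ that equals one near the boundary of $[-1,1]^p$. The moments then change by an arbitrarily small amount. The lower bounds therefore remain valid if $f$, and in Theorem 5.2 also $\pi$, must be infinitely differentiable, provided no uniform bound is placed on their derivatives.

## References

Aronow, P. M. and Lopatto, P. (2026). On rates attainable under random design: a negative answer to a problem of Robins. Preprint.

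Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46, 1541–1572.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint.

Fan, C., Lu, W., Song, R. and Zhou, Y. (2017). Concordance-assisted learning for estimating optimal individualized treatment regimes. *J. R. Statist. Soc. B* 79, 1565–1582.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? *COLT*.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9, 1–18.

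Huang, Y., Jiang, Y. and Yan, X. (2026). Semi-supervised policy learning with surrogate outcomes. arXiv:2612.49978.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86, 591–616.

Lafferty, J. and Wasserman, L. (2007). Statistical analysis of semi-supervised regression. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3, 205–228.

Peng, M., Zhou, Y. and Lu, W. (2026). Semi-supervised concordance learning for optimal individual treatment regimes. arXiv:2608.13945.

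Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. *NeurIPS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics* 68, 1010–1018.
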